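# Iterating Oblivious Data: Which Kernels Lead to Independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

The oblivious features of Grünewälder and Khaleghi are obtained by removing a conditional expectation in a reproducing kernel Hilbert space, and can then be projected back onto the image of the feature map. One such round need not give independence from the sensitive features. We ask whether repeating it does, and answer the question for all kernels that are radial in every dimension. The iteration approaches independence for all data if and only if the kernel is, in a precise sense, smoother than the Brownian kernel and its profile is the Laplace exponent of a self-decomposable law. The multiquadric kernel qualifies, with a sharp dimension-free rate of $1/t$. No bounded kernel qualifies. For the Gaussian kernel there is an open set of distributions whose sensitive feature remains almost perfectly predictable in every round. We also study the cost of success: finite samples can collapse to a point, whereas for densities we bound the distortion by a relative entropy.

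## 1 Introduction

One way to keep a sensitive attribute $S$ out of a prediction is to replace the observed features $X$ by nearby features that are independent of $S$. Grünewälder and Khaleghi (2020) relax this task so that it has a closed-form solution. Given a feature map $\phi$ into a Hilbert space $\mathcal H$, they set

$$\mathbf Z=\phi(X)-E^S\phi(X)+E\phi(X).$$

Among variables that are *$\mathcal H$-independent* of $S$, meaning that their conditional expectation given $S$ is constant, $\mathbf Z$ is closest to $\phi(X)$. For variables on the manifold $\mathcal M=\phi[\mathbb X]$ of a characteristic kernel, $\mathcal H$-independence is independence. But $\mathbf Z$ generally leaves $\mathcal M$, and its nearest point $\phi(W)$ on $\mathcal M$ is generally not $\mathcal H$-independent. The authors close by wondering whether proximity to $\mathcal M$ can be used to remove the remaining dependence.

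Since $W$ lives in the same space as $X$, the construction can be applied to it again. This suggests the following question.

> *For which kernels does repeating the oblivious transformation and the projection lead to independence?*

The repetition alternates between two sets whose intersection consists of the independent features. One set is not convex, so the iteration may stop short. It turns out that the familiar criteria for a good kernel, such as being characteristic or universal, do not decide whether this happens.

**Contributions.** Proposition 1 gives two conditions on a radial kernel that together are necessary and sufficient for the iteration to approach independence. Sufficiency (Proposition 2) needs no assumption on the joint law of $X$ and $S$, and Proposition 3 gives a sharp rate. Necessity (Propositions 4 and 5) is the harder direction. We show that if shrinking the data can ever increase their kernel dependence, then there are dependent data that a round does not move at all. For smooth kernels this failure survives every small perturbation of the law. Propositions 6 and 7 describe what a successful iteration does to the features.

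**Related Work.** Erasing an attribute in feature space and returning through an approximate pre-image was studied by Ravfogel et al. (2022), and Akbari et al. (2025) give an iterative kernel method with a trained encoder. The guarantees of Simai et al. (2026) concern representations that attain independence, and leave aside whether training finds one.

For smooth kernels and small steps, our iteration resembles a gradient flow of the maximum mean discrepancy (MMD) in which all groups move. That literature mostly treats a fixed target. Arbel et al. (2019) prove convergence under a condition along the trajectory. For Riesz kernels on the torus, Chizat et al. (2026) prove global convergence in the Coulomb case and local convergence in the smoother cases. Rosenzweig et al. (2026) treat energy kernels. Lin and Rigollet (2026) obtain the global rate $o(1/t)$ for densities flowing to the uniform law on a closed manifold. Proposition 7 borrows their use of entropy as a second Lyapunov function. In contrast, Proposition 1 covers arbitrary laws, full-size discrete steps and arbitrary sensitive features, and it includes a converse.

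The behaviour of the MMD under shrinking is known from distributional reinforcement learning. Killingberg and Langseth (2023) treat the multiquadric kernel, and Debes and Tuytelaars (2026) characterize contraction through the Lévy measure of the profile. Inequality (10) below is a form of their computation. Excluding equilibria by rescaling is a classical idea (Derrick, 1964). To our knowledge, neither the iteration nor the classification has been considered before.

**Organization.** Section 2 fixes notation, and Section 3 states the problem and its answer. Sections 4 and 5 treat the kernels that succeed and those that fail. Section 6 concerns distortion. Proofs are in the appendices.

## 2 Preliminaries

The sensitive feature $S$ takes values in an arbitrary measurable space, and $E^S$ is conditional expectation given $S$. Except in Proposition 7, $X$ takes values in a compact convex set $\mathbb X\subset\mathbb R^d$ of diameter $D>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\mathcal H$, and $\|\mathbf Y\|_2^2=E\|\mathbf Y\|^2$.

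**Radial kernels.** A kernel has *profile* $\psi$ if $\|\phi(x)-\phi(y)\|^2=\psi(|x-y|^2)$. By Schoenberg's theorem (see Schilling et al., 2012), the continuous profiles available in every dimension are exactly

$$\psi(z)=bz+\int_{(0,\infty)}(1-e^{-uz})\,\nu(du),\qquad b\ge0,\quad \int\min(1,u)\,\nu(du)<\infty. \tag{1}$$

We assume $\nu\neq0$, which excludes only multiples of the linear kernel. Everything below depends on the kernel only through $\psi$. We may therefore work with the strictly positive definite kernel

$$k(x,y)=1+\tfrac12\big(\psi(|x|^2)+\psi(|y|^2)-\psi(|x-y|^2)\big).$$

**Kernel dependence.** Let $\sigma_s=P_{X|S=s}-P_X$ and $f_s=\int\phi\,d\sigma_s$, so that $f_S=E^S\phi(X)-E\phi(X)$. As a function,

$$f_s(w)=-\tfrac12\int\psi(|w-y|^2)\,\sigma_s(dy)+\text{const}. \tag{2}$$

We measure dependence by $F(X)=E\|f_S\|^2$, which equals $\|\mathbf Z-\phi(X)\|_2^2$. By (1),

$$F(X)=b\,E|E^SX-EX|^2+\tfrac12\int M_X(u)\,\nu(du), \tag{3}$$

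where

$$M_X(u)=E\iint e^{-u|x-y|^2}\sigma_S(dx)\,\sigma_S(dy)\ge0$$

is the same measure of dependence for a Gaussian kernel.

## 3 Problem Formulation

Fix a step size $\eta\in(0,1]$ and let $X_0=X$. One *round* consists of

$$\mathbf Z_t=\phi(X_t)-\eta\big(E^S\phi(X_t)-E\phi(X_t)\big),\qquad X_{t+1}\in\operatorname*{arg\,min}_{w\in\mathbb X}\|\phi(w)-\mathbf Z_t\|. \tag{4}$$

The minimizer is chosen to be $\sigma(\mathbf Z_t)$-measurable, which is possible by Proposition 1 of Grünewälder and Khaleghi (2020). For $\eta=1$, the variables $\mathbf Z_0$ and $X_1$ are their $\mathbf Z$ and $W$.

**Definition 1 (Erasing profile).** The sequence $(X_t)$ is *asymptotically independent* of $S$ if $E|E^Sg(X_t)-Eg(X_t)|\to0$ for every bounded continuous $g$. The profile $\psi$ is *erasing* if this holds for every $d$, every compact convex $\mathbb X\subset\mathbb R^d$, every pair $(X,S)$ and every choice of minimizers in (4).

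For Euclidean $S$, asymptotic independence implies that every weak limit point of the laws of $(X_t,S)$ is a product measure.

**Problem 1.** Determine the erasing profiles.

The answer does not depend on $\eta$.

**Proposition 1.** *A profile $\psi$ is erasing if and only if both of the following hold.*

**(A)** $\liminf_{r\downarrow0}\psi(r^2)/r=0$.

**(B)** $\nu(du)=\kappa(u)\,du/u$ *for a non-increasing function* $\kappa$.

*Proof.* Combine Propositions 2, 4 and 5. ∎

Condition (A) asks for more smoothness than the Brownian kernel, for which $\psi(r^2)=r$. Condition (B) says that $e^{-\psi}$ is the Laplace transform of a self-decomposable law (Sato, 1999, Corollary 15.11). It forces $\nu$ to be infinite and $\psi$ to be unbounded. Hence no bounded kernel is erasing, which rules out all Gaussian and Matérn kernels and their finite mixtures.

| Kernel | $\psi(z)$ | (A) | (B) | Erasing |
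|---|---|---|---|---|
| Gaussian | $1-e^{-z}$ | yes | no | no |
| Inverse multiquadric | $1-(1+z)^{-1/2}$ | yes | no | no |
| Laplace | $1-e^{-\sqrt z}$ | no | no | no |
| Power, $0<\beta\le1/2$ | $z^\beta$ | no | yes | no |
| Power, $1/2<\beta<1$ | $z^\beta$ | yes | yes | yes |
| Logarithmic | $\log(1+z)$ | yes | yes | yes |
| Multiquadric | $2(\sqrt{1+z}-1)$ | yes | yes | yes |

For the power, logarithmic and multiquadric profiles, $\kappa(u)$ is proportional to $u^{-\beta}$, $e^{-u}$ and $u^{-1/2}e^{-u}$ respectively.

## 4 Kernels that lead to independence

A round reduces $F$ at least as much as any competing move, up to a charge for the length of that move. We take shrinking the data towards their mean as the competitor. Under (B) shrinking gains a first-order amount, and under (A) the charge is of smaller order along a sequence of short moves.

**Proposition 2.** *If (A) and (B) hold, then $\psi$ is erasing.*

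*Proof.* See Appendix C.1. ∎

A slightly stronger form of (B) gives a rate that depends neither on the dimension nor on the law of the data.

**Proposition 3.** *Suppose that $\psi(z)\le z$ and that (B) holds with $u^\alpha\kappa(u)$ non-increasing for some $\alpha\in(0,1/2]$. Then*

$$F(X_t)\le\frac{D^2}{\alpha^2\eta t},\qquad t\ge1 .$$

*For the multiquadric profile this bound is $4D^2/(\eta t)$, and its order is sharp. There is an absolute constant $c>0$ such that for every $\eta$ and $t\ge1/\eta$, some data with $D=2$ satisfy $F(X_t)\ge c/(\eta t)$.*

*Proof.* See Appendix C.2. ∎

## 5 Kernels that do not

When (A) fails, $\mathcal M$ is so rough that the projection can undo the oblivious transformation exactly.

**Proposition 4.** *If (A) fails, there is a dependent pair $(X,S)$ on $[0,1]\times\{\pm1\}$, with smooth positive conditional densities, for which necessarily $X_t=X$ for all $t$.*

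*Proof.* See Appendix C.3. ∎

When (B) fails, shrinking may increase the dependence, but other moves could still reduce it. We exclude them by using data with many symmetries.

**Definition 2 (Parity data).** Let $m,L\ge2$, $d=mL$ and $r>0$, and divide the coordinates into $L$ consecutive blocks of length $m$. For $s=\pm1$, let $V_s$ be the set of vertices of the cube $[-r/\sqrt d,r/\sqrt d]^d$ whose signs multiply to $s$ in every block. The *parity data of radius $r$* have $S$ uniform on $\{\pm1\}$ and, given $S$, have $X$ uniform on $V_S$.

For these data the gradient of $f_s$ is radial at each point of $V_s$. For large $m$ and $L$, their dependence also isolates $\nu$ near the single scale $u=m/(2r^2)$. Any violation of (B) therefore yields a radius at which every point is pushed outward, into its own corner of the cube.

**Proposition 5.** *Suppose that (A) holds and (B) fails, and let $\epsilon>0$. There are integers $m\le d$, a cube $\mathbb X\subset\mathbb R^d$ and a non-empty weakly open set $\mathcal U$ of laws on $\mathbb X\times\{\pm1\}$ with the following property. If the law of $(X,S)$ lies in $\mathcal U$, then for every choice of minimizers $(X_t)$ is not asymptotically independent of $S$, and*

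$$P\Big(S=\operatorname{sign}\prod_{i\le m}X_{t,i}\Big)\ge1-\epsilon\qquad\text{for all }t .$$

*Proof.* See Appendix C.4. ∎

Being weakly open, $\mathcal U$ contains laws with smooth positive conditional densities. Almost surely, it also contains the empirical laws of all sufficiently large samples from any given member.

**Example.** Take a Gaussian kernel of any fixed bandwidth and $2L$ features with values $\pm1$, arranged in pairs. In one group the two features of each pair agree, and in the other they disagree. Subject to this, the features are uniform. For large $L$, the iteration on $[-1,1]^{2L}$ never moves these data, and it fails on a neighbourhood of their law. This is checked at the end of Appendix C.4.

## 6 The cost of independence

A constant is independent of $S$, so Proposition 2 alone does not show that the new features are useful. On a finite sample the concern is real.

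**Proposition 6.** *Let $\psi$ be erasing, and let $(X,S)$ have the empirical law of a finite sample whose group sizes have greatest common divisor one. Then the diameter of the transformed sample tends to zero.*

*Proof.* See Appendix C.5. ∎

Thus groups of sizes 1000 and 1001 eventually collapse, however similar they are. Densities behave differently. Let

$$K(X)=E\,\mathrm{KL}\big(P_{X|S}\,\big\|\,N(0,I_d)\big)=I(X;S)+\mathrm{KL}\big(P_X\,\big\|\,N(0,I_d)\big),$$

where $I(X;S)$ is the mutual information.

**Proposition 7.** *Take $\mathbb X=\mathbb R^d$ and the multiquadric profile. Suppose that $S$ takes finitely many values and $K(X)<\infty$. There is $\eta_0>0$, depending only on $d$, $\min_sP(S=s)$ and an upper bound on $K(X)$, such that the following holds for $\eta\le\eta_0$. Each round is uniquely defined and acts on each group by a diffeomorphism. The iterates are asymptotically independent of $S$, and*

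$$K(X_{t+1})+\frac\eta4F(X_t)\le K(X_t), \tag{5}$$

$$F(X_t)\le\frac{4K(X)}{\eta(t+1)},\qquad E|X_t-X|^2\le8K(X)\big(\eta+\log(1+\eta t)\big). \tag{6}$$

*Proof.* See Appendix C.6. ∎

By (5) and lower semicontinuity of relative entropy, every limit law has a density, so there is no collapse. If $X$ is standard normal, then $K(X)=I(X;S)$. In that case the iteration reaches $F\le\epsilon I(X;S)$ with mean squared distortion $O(I(X;S)\log(1/\epsilon))$, for $\epsilon\le1/2$ and with an absolute constant.

Apart from the logarithm, no method has a better general bound. Indeed, let $X$ be standard normal on $\mathbb R$, let $S=\pm1$, and let $P(S=1\mid X)=(1+a\operatorname{sign}X)/2$ with $0<a<1$. Then $I(X;S)\le a^2$ and $F(X)=c_1a^2$ for an absolute $c_1>0$. Since $\phi$ is 1-Lipschitz, any $X'$ with $F(X')\le F(X)/4$ satisfies $E|X'-X|^2\ge F(X)/4\ge c_1I(X;S)/4$.

## 7 Discussion

Repeating the oblivious construction leads to independence for all data exactly under (A) and (B). These conditions exclude the Gaussian and Brownian kernels and admit the multiquadric kernel.

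The results have three limits. First, the classification is over all dimensions and convex domains. The traps of Proposition 5 use the corners of a high-dimensional cube, and more kernels may succeed on a fixed domain. Second, independence is approached in the weak sense of Definition 1, and we do not claim convergence in total variation. Third, the conditional expectations are exact for the law being transformed, and we have not analysed out-of-sample error. We also do not know whether the logarithm in (6) can be removed.

## Appendix A. Elementary results

Write $F_t=F(X_t)$.

**Lemma 1.** *For every $\mathbb X$-valued $Y$ with $\|\phi(Y)\|_2<\infty$,*

$$\eta F_{t+1}+(1-\eta)\|\phi(X_{t+1})-\phi(X_t)\|_2^2\le\eta F(Y)+\|\phi(Y)-\phi(X_t)\|_2^2 .$$

*In particular, $F_t$ is non-increasing.*

*Proof.* The operator $Q=E^S-E$ is an orthogonal projection, and $F(Y)=\|Q\phi(Y)\|_2^2$. With $\mathbf U=\phi(Y)-\phi(X_t)$, expanding squares gives

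$$\|\phi(Y)-\mathbf Z_t\|_2^2=\eta F(Y)+\|\mathbf U\|_2^2-\eta\|Q\mathbf U\|_2^2+(\eta^2-\eta)F_t .$$

The left side is minimized by $Y=X_{t+1}$. Now use $0\le\|Q\mathbf U\|_2\le\|\mathbf U\|_2$. For the last claim take $Y=X_t$. ∎

The next lemma is the Post–Widder inversion argument.

**Lemma 2.** *If $\Phi_m(a)=\int(au)^me^{-au}\nu(du)$ is non-decreasing on $(0,\infty)$ for every $m\ge2$, then (B) holds.*

*Proof.* The functions $\kappa_m(y)=\Phi_m(m/y)/(m-1)!$ are non-increasing. Let $\Gamma_m$ have the Gamma$(m,1)$ law. For $g\in C_c(0,\infty)$, a change of variables gives

$$\int g(y)\kappa_m(y)\frac{dy}y=\int E\,g(mu/\Gamma_m)\,\nu(du).$$

We have $|g(y)|\le C\min(1,y)$ and $E(m/\Gamma_m)\le2$, so the integrand on the right is dominated by $2C\min(1,u)$. Since $\Gamma_m/m\to1$ in probability, $\kappa_m(y)\,dy/y\to\nu$ vaguely.

The inequality $\kappa_m(y)\log2\le\int_{y/2}^y\kappa_m(y')\,dy'/y'$ shows that the $\kappa_m$ are locally uniformly bounded. By Helly's theorem a subsequence converges pointwise to a non-increasing $\kappa$, and bounded convergence gives $\nu(dy)=\kappa(y)\,dy/y$. ∎

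**Lemma 3.** *If $g$ lies in the RKHS of $e^{-u|x-y|^2}$, with norm $\|g\|_u$, then*

$$\big|g(x+v)-g(x)-e^{-u|v|^2}\nabla g(x)\cdot v\big|\le2\|g\|_u\big(1-e^{-u|v|^2}\big).$$

*Proof.* Let $\phi_u$ be the feature map and $\zeta=u|v|^2$. Differentiating the kernel gives

$$\|\partial_v\phi_u(x)\|_u^2=2\zeta,\qquad\langle\phi_u(x),\partial_v\phi_u(x)\rangle_u=0,\qquad\langle\phi_u(x+v),\partial_v\phi_u(x)\rangle_u=2\zeta e^{-\zeta}.$$

Using $\zeta\ge1-e^{-\zeta}$, we obtain

$$\|\phi_u(x+v)-\phi_u(x)-e^{-\zeta}\partial_v\phi_u(x)\|_u^2=2(1-e^{-\zeta}-\zeta e^{-2\zeta})\le2(1-e^{-\zeta})(1-e^{-2\zeta})\le4(1-e^{-\zeta})^2 .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**The multiquadric profile.** Put $\gamma(v)=\sqrt{1+|v|^2}-1$. For this profile, a round sends a point $x$ of group $s$ to a minimizer of

$$J(w)=\gamma(w-x)+\eta f_s(w).$$

For unit vectors $e_i$ and $j\in\{1,2,3\}$, we have $\|\partial_{e_1}\cdots\partial_{e_j}\phi(w)\|^2=|\partial_{e_1}^2\cdots\partial_{e_j}^2\gamma(0)|$. Hence, for $f\in\mathcal H$ and an absolute constant $C$,

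$$|\nabla f|\le\|f\|,\qquad|\partial_{e_1}\cdots\partial_{e_j}f|\le C\|f\|. \tag{7}$$

## Appendix B. Parity data

For the parity data, $\sigma_s=s\sigma$, where $\sigma$ is half the difference of the uniform laws on $V_+$ and $V_-$. Let $g_u(w)=\int e^{-u|w-y|^2}\sigma(dy)$, so that $\|g_u\|_u^2=M_X(u)$. Both groups have mean zero and lie on the sphere of radius $r$. The term $bz$ in (1) therefore contributes nothing, and (2) gives

$$2\big(f_s(w)-f_s(x)\big)=\int s\big(g_u(w)-g_u(x)\big)\,\nu(du). \tag{8}$$

For $\theta>0$ put $p=(1-e^{-2\theta/d})/2$, $a_0=(1-p)^m$, $a_1=p^m$ and

$$H_L(\theta)=\tfrac12\big[(a_0+a_1)^L-(a_0-a_1)^L\big].$$

**Lemma 4.**

1. *With $\theta=2ur^2$, we have $M_X(u)=H_L(\theta)$, and $s\nabla g_u(x)=\theta H_L'(\theta)\,x/r^2$ for $x\in V_s$.*
2. *$H_L(\theta)+|\theta H_L'(\theta)|\le C_mL^{1-m}\min(1,\theta)$, where $C_m$ depends only on $m$.*
3. *$L^{m-1}H_L(\theta)\to(\theta/m)^me^{-\theta}$ as $L\to\infty$.*

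*Proof.* **(1)** For vertices $x,y$, let $\xi_i=\operatorname{sign}(x_iy_i)$. Then $e^{-u|x-y|^2}=\prod_i(1-p+p\xi_i)$. Fix $x\in V_s$ and let $y$ be uniform on $V_{s'}$. The blocks of $\xi$ are independent. Within a block the full product is $ss'$, and every non-empty proper subproduct has mean zero. The kernel therefore has mean $(a_0+ss'a_1)^L$. This gives $sg_u(x)=H_L(\theta)$, and integrating gives $M_X(u)=H_L(\theta)$.

Consider the signed permutations of coordinates that map blocks to blocks and whose signs have the same product $\tau$ in every block. They form a group that acts transitively on $V_+\cup V_-$. Each member $T$ maps $V_s$ to $V_{\tau s}$ and satisfies $g_u\circ T=\tau g_u$. The stabilizer of the all-positive vertex contains all unsigned permutations that respect the blocks, so it fixes only the multiples of that vertex. Hence $\nabla g_u(x)$ is a multiple of $x$ for every $x\in V_s$.

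To find the multiple, note that $2x\cdot(x-y)=|x-y|^2$ when $|x|=|y|$. Thus $s\,x\cdot\nabla g_u(x)=u\,\partial_u(sg_u(x))=\theta H_L'(\theta)$.

**(2)** Since $p\le1/2$, we have $0\le a_0-a_1\le a_0+a_1\le(1-p)^2+p^2\le1-p$. The mean value theorem gives

$$H_L\le La_1(a_0+a_1)^{L-1}\le Lp^me^{-Lp/2}.$$

By concavity, $0\le\theta\,dp/d\theta\le p$. Differentiating $H_L=\sum_{j\text{ odd}}\binom Lja_0^{L-j}a_1^j$ term by term yields

$$|\theta H_L'|\le\sum_{j\text{ odd}}\binom Lja_0^{L-j}a_1^j\,(mj+2mLp)\le m(1+2Lp)\,La_1(a_0+a_1)^{L-1}.$$

With $y=Lp\le\theta/m$, it follows that

$$L^{m-1}\big(H_L+|\theta H_L'|\big)\le(1+m+2my)\,y^me^{-y/2}\le C_m\min(1,y).$$

**(3)** We have $Lp\to\theta/m$ and $La_1\to0$, so $(a_0\pm a_1)^{L-1}\to e^{-\theta}$. Apply the mean value theorem again. ∎

Let $\mathcal F_L(r)$ be the value of $F$ for the parity data. By (3), Lemma 4 and dominated convergence, $\mathcal F_L$ is differentiable, and with $\theta=2ur^2$,

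$$r\mathcal F_L'(r)=\int\theta H_L'(\theta)\,\nu(du),\qquad\lim_{L\to\infty}L^{m-1}\mathcal F_L(r)=\frac{\Phi_m(2r^2)}{2m^m}. \tag{9}$$

## Appendix C. Proofs

### C.1 Proof of Proposition 2

**(a)** Let $h\in(0,1/2]$, $\lambda=1-h$ and $Y=EX_t+\lambda(X_t-EX_t)$. By convexity $Y\in\mathbb X$, and $|Y-X_t|\le hD$. Since $M_Y(u)=M_{X_t}(\lambda^2u)$, equation (3) gives

$$F_t-F(Y)\ge\tfrac12\int M_{X_t}(u)\big[\kappa(u)-\kappa(u/\lambda^2)\big]\frac{du}u . \tag{10}$$

The integrand is non-negative by (B).

**(b)** The function $\kappa$ is positive near zero and tends to zero at infinity. Choose $u_0<u_1$ with $a=\kappa(4u_0)-\kappa(u_1)>0$. Then

$$\int_{u_0}^{u_1}\big[\kappa(u)-\kappa(u/\lambda^2)\big]\frac{du}u=\int_{u_0}^{u_0/\lambda^2}\kappa(u)\frac{du}u-\int_{u_1}^{u_1/\lambda^2}\kappa(u)\frac{du}u\ge2a\log\frac1\lambda\ge2ah .$$

The Fourier representation

$$M_X(u)=(4\pi u)^{-d/2}\int E|\hat\sigma_S(\omega)|^2e^{-|\omega|^2/(4u)}\,d\omega$$

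shows that $u^{d/2}M_X(u)$ is non-decreasing. Hence $F_t-F(Y)\ge a'hM_{X_t}(u_0)$, where $a'=a(u_0/u_1)^{d/2}$.

**(c)** Lemma 1 now gives

$$a'h\,M_{X_t}(u_0)\le F_t-F_{t+1}+\psi(h^2D^2)/\eta .$$

Since $F_t$ converges, $\limsup_tM_{X_t}(u_0)\le\psi(h^2D^2)/(\eta a'h)$ for every $h\in(0,1/2]$. By (A), $M_{X_t}(u_0)\to0$.

For $g$ in the corresponding Gaussian RKHS,

$$E|E^Sg(X_t)-Eg(X_t)|\le\|g\|_{u_0}M_{X_t}(u_0)^{1/2}\to0.$$

Such functions are uniformly dense in $C(\mathbb X)$ (Steinwart, 2001), which proves the claim. ∎

### C.2 Proof of Proposition 3

**(a) Upper bound.** Now $\kappa(u/\lambda^2)\le\lambda^{2\alpha}\kappa(u)$. With $Y$ as above, (3) gives $F(Y)\le\lambda^{2\alpha}F_t\le(1-2\alpha h)F_t$. By Lemma 1,

$$F_{t+1}\le F_t-2\alpha hF_t+h^2D^2/\eta .$$

Since $F_t\le D^2$, we may take $h=\alpha\eta F_t/D^2$, which gives $F_{t+1}\le F_t-\alpha^2\eta F_t^2/D^2$. As long as $F_{t+1}>0$, this implies $1/F_{t+1}\ge1/F_t+\alpha^2\eta/D^2$. Summing gives the bound.

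**(b) Lower bound.** Take $m=2$ and $\mathbb X=[-d^{-1/2},d^{-1/2}]^d$, and start from the parity data of radius one. Suppose that the current data are parity data of radius $r\in[1/2,1]$. By Lemma 4 and (8), $\|f_s\|^2\le C/L$, and $|\nabla f_s(x)|\le C/L$ for $x\in V_s$.

For $|v|\le2$ we have $\nabla^2\gamma(v)\succeq5^{-3/2}I_d$. So by (7), $\nabla^2J\succeq I_d/12$ on $\mathbb X$ once $L$ exceeds an absolute constant $L_0$. The minimizer $w$ is then unique. From

$$0\ge J(w)-J(x)\ge-\eta|\nabla f_s(x)|\,|w-x|+|w-x|^2/24$$

we get $|w-x|\le C'\eta/L$. Uniqueness and the symmetries in Lemma 4 show that $w$ is a multiple of $x$, with the same factor for all data points. The round therefore produces parity data whose radius differs from $r$ by at most $C'\eta/L$.

Choose $L=\max(L_0,\lceil2C'\eta t\rceil)$. The radius stays in $[1/2,1]$ for $t$ rounds. By (10), $\mathcal F_L$ is non-decreasing. After enlarging $L_0$ if necessary, (9) gives $F_t\ge\mathcal F_L(1/2)\ge c'/L\ge c/(\eta t)$. ∎

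### C.3 Proof of Proposition 4

There is $c>0$ with $\psi(r^2)\ge cr$ on $[0,1]$. Choose a non-zero $g\in C_c^\infty(0,1)$ with $\int g=0$, $\sup|g|<1$ and $c'=\psi(1)\int|g'|<c$. Let $S$ be uniform on $\{\pm1\}$, and let $X$ have density $1+sg$ given $S=s$.

The convolution in (2) has derivative $f_s'(w)=-\frac s2\int\psi((w-y)^2)g'(y)\,dy$. Hence $2f_s$ is $c'$-Lipschitz on $[0,1]$. For $w\ne X$,

$$\|\phi(w)-\mathbf Z_0\|^2-\|\phi(X)-\mathbf Z_0\|^2=\psi(|w-X|^2)+2\eta\big(f_S(w)-f_S(X)\big)\ge(c-c')|w-X|>0 .$$

So $X$ is the only minimizer, in this round and hence in every round. ∎

### C.4 Proof of Proposition 5

**(a) Choice of the cube.** By Lemma 2 there are $m\ge2$ and $r_1<r_2$ with $\Phi_m(2r_1^2)>\Phi_m(2r_2^2)$. By (9) and Lemma 4, we can fix $L$ so large that $\mathcal F_L(r_1)>\mathcal F_L(r_2)$ and

$$2\sqrt{H_L(\theta)}+2|\theta H_L'(\theta)|\le\tfrac12\qquad\text{for all }\theta>0. \tag{11}$$

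Choose $r\in(r_1,r_2)$ with $\mathcal F_L'(r)<0$, and let $\mathbb X=[-r/\sqrt d,r/\sqrt d]^d$. A star marks quantities computed from the parity data of radius $r$.

**(b) Each data point is a sharp minimizer.** Let $x\in V_s$, $w\in\mathbb X$ and $v=w-x$. Since $|v|\le2r$, Lemma 4 gives $|\nabla g_u(x)\cdot v|\le2|\theta H_L'(\theta)|$. Lemma 3 and (11) then yield

$$s\big(g_u(w)-g_u(x)\big)\ge\theta H_L'(\theta)\frac{x\cdot v}{r^2}-\tfrac12\big(1-e^{-u|v|^2}\big).$$

Because $x$ is a vertex, $-x\cdot v=(r/\sqrt d)\sum_i|v_i|\ge r|v|/\sqrt d$. Integrating against $\nu$ and using (8) and (9), we obtain

$$2\big(f_s^*(w)-f_s^*(x)\big)\ge c_0|v|-\tfrac12\psi(|v|^2),\qquad c_0=-\mathcal F_L'(r)/\sqrt d>0 .$$

With $z^*=\phi(x)-\eta f_s^*$, it follows that

$$\|\phi(w)-z^*\|^2-\|\phi(x)-z^*\|^2\ge\tfrac12\psi(|v|^2)+\eta c_0|v|. \tag{12}$$

In particular, the parity data are a fixed point.

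Now let $z\in\mathcal H$ be arbitrary, and let $w$ minimize $\|\phi(w)-z\|$ over $\mathbb X$. Replacing $z^*$ by $z$ makes the left side of (12) non-positive. It changes that side by at most

$$2\|z-z^*\|\,\psi(|v|^2)^{1/2}\le\tfrac12\psi(|v|^2)+2\|z-z^*\|^2.$$

Therefore

$$|w-x|\le\frac{2\|z-z^*\|^2}{\eta c_0}. \tag{13}$$

**(c) An invariant open set.** By (A), choose $\delta\in(0,r/\sqrt d)$ with $32\psi(\delta^2)<\eta c_0\delta$. Put $\rho=\psi(\delta^2)^{1/2}$ and $\Lambda=\psi(4r^2)^{1/2}$, the diameter of $\mathcal M$. Decrease $\epsilon$ so that $\epsilon<1/3$ and $3\epsilon\Lambda\le\rho$.

The sets $B_x=\{y\in\mathbb X:|y-x|<\delta\}$, for $x\in V_+\cup V_-$, have disjoint closures. Let $\mathcal U$ consist of the laws $\pi$ with

$$\pi(B_x\times\{s\})>\frac{1-\epsilon}{2|V_s|}\qquad\text{for all }s=\pm1,\ x\in V_s .$$

This set contains the parity law, and it is weakly open by the portmanteau theorem.

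Suppose that $(X_t,S)$ has law $\pi\in\mathcal U$. Then $\pi=(1-\epsilon)\pi'+\epsilon\pi''$, where $\pi''$ is a probability law and $\pi'$ gives mass exactly $1/(2|V_s|)$ to each $B_x\times\{s\}$ with $x\in V_s$. Under $\pi'$, the conditional and unconditional means of $\phi$ are within $\rho$ of their starred values. The weight of $\pi''$ given $S=s$ is at most $2\epsilon$. Hence

$$\|f_s-f_s^*\|\le(\rho+2\epsilon\Lambda)+(\rho+\epsilon\Lambda)\le3\rho .$$

On the event $\{S=s,\ X_t\in B_x\}$ with $x\in V_s$, we thus have $\|\mathbf Z_t-z^*\|\le4\rho$. By (13),

$$|X_{t+1}-x|\le32\rho^2/(\eta c_0)<\delta.$$

No mass leaves any of these sets $B_x\times\{s\}$, so the law of $(X_{t+1},S)$ lies in $\mathcal U$.

**(d) Conclusion.** Points of $B_x$ have the same signs as $x$, which gives the stated probability bound. Take a continuous $g$ with $|g|\le1$ and $g=s$ on $B_x$ for $x\in V_s$. Then $E[Sg(X_t)]\ge1-2\epsilon$ and $|ES|\le\epsilon$. So $\operatorname{Cov}(S,g(X_t))\ge1-3\epsilon>0$ for all $t$, which excludes asymptotic independence. ∎

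**The Gaussian example.** Steps (b)–(d) use only (A), (11) and $\mathcal F_L'(r)<0$. Let $\nu$ be a point mass at $u$, and take $m=2$ and $r=\sqrt d$. Then $p=(1-e^{-4u})/2$ does not depend on $L$. The derivative $\mathcal F_L'(r)$ has the sign of

$$(1-2p)^{L-1}-(1-2p)(1-2p+2p^2)^{L-1},$$

which is negative for large $L$. Condition (11) holds for large $L$ by Lemma 4.

### C.5 Proof of Proposition 6

Each round moves each sample point to a single location, so the group sizes $n_s$ are preserved. From any subsequence of rounds, extract a further one along which all sample points converge. By asymptotic independence, the limiting empirical measures of the groups coincide.

If $a$ is the mass of an atom of this common measure, then $n_sa$ is an integer for every $s$. By Bézout's identity $a$ is an integer, so $a=1$. All sample points therefore have the same limit along the extracted subsequence, and the claim follows. ∎

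### C.6 Proof of Proposition 7

Let $\eta\le1/8$. In (a)–(c), $X$ is the current iterate and $W$ the next one. With $p_*=\min_sP(S=s)$, the Donsker–Varadhan inequality applied to $|x|^2/4$ gives

$$E^S|X|^2\le4K(X)/p_*+2d. \tag{14}$$

In particular, all expectations below are finite.

**(a) The round is a diffeomorphism.** We have $|\nabla\gamma|\le1$ and $0\preceq\nabla^2\gamma\preceq I_d$. By (2), $|\nabla f_s|\le2$ and $\|\nabla^2f_s\|_{\rm op}\le1$. Thus $J$ is coercive, and its critical points solve

$$x=R_s(w):=w+G(\eta\nabla f_s(w)),\qquad G(q)=q/\sqrt{1-|q|^2}.$$

For $|q|\le1/4$, the Jacobian $G'(q)$ is positive definite and $\|G'(q)-I_d\|_{\rm op}\le2|q|^2$. Hence $R_s-\mathrm{id}$ is $1/4$-Lipschitz. It follows that $R_s$ is a diffeomorphism and that $W=R_S^{-1}(X)$ is the unique minimizer.

**(b) Expansion.** Let $v=X-W$. Since $|\eta\nabla f_S|\le\min(1/4,\eta\|f_S\|)$, the bounds (7) give

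$$|v|\le2\eta\|f_S\|,\qquad|v-\eta\nabla f_S(X)|\le C\eta^2\|f_S\|^2 .$$

The matrix $N=R_S'(W)-I_d$ is a positive definite matrix times a symmetric one, so its eigenvalues are real. They lie in $[-1/4,1/4]$. Using (7) again,

$$\log\det R_S'(W)\le\operatorname{tr}N\le\eta\Delta f_S(X)+Cd\,\eta^2\|f_S\|^2 .$$

By the change of variables formula,

$$
\begin{aligned}
K(W)-K(X)&=E\big[\log\det R_S'(W)-X\cdot v+\tfrac12|v|^2\big]\\
&\le\eta\,E\big[\Delta f_S(X)-X\cdot\nabla f_S(X)\big]+C\eta^2E\big[\|f_S\|^2(d+E^S|X|)\big].
\end{aligned}
$$

By (14), the last term is at most $C_*\eta^2F(X)$, where $C_*$ depends only on $d$, $p_*$ and an upper bound on $K(X)$.

**(c) The main term.** Because $Ef_S=0$, the first expectation is unchanged if we integrate $x$ against $\sigma_S$ in place of $P_{X|S}$. Put $a=\sqrt{1+|x-y|^2}$. Then

$$\Delta\gamma(x-y)=(d-1)a^{-1}+a^{-3},\qquad(x-y)\cdot\nabla\gamma(x-y)=a-a^{-1}.$$

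Substituting (2) and symmetrizing in $x$ and $y$ gives

$$E\big[\Delta f_S(X)-X\cdot\nabla f_S(X)\big]=E\iint\Big[\tfrac12a-\big(d-\tfrac12\big)a^{-1}-a^{-3}\Big]\sigma_S(dx)\,\sigma_S(dy).$$

The first term equals $-F(X)/2$. The kernels $a^{-1}$ and $a^{-3}$ are mixtures of Gaussian kernels, so the other two terms are non-positive. With $\eta_0=\min(1/8,1/(4C_*))$ we obtain (5). Since $K$ does not increase, the same $C_*$ serves in every round.

**(d) Rate.** Summing (5) gives $\sum_tF_t\le4K(X_0)/\eta$. As $F_t$ is non-increasing, the first bound in (6) follows.

By (3) and the monotonicity of $u^{d/2}M_{X_t}(u)$, we also have $M_{X_t}(1)\to0$. The finitely many conditional laws are tight by (14), and the Gaussian kernel is characteristic. Their limits therefore agree along any jointly convergent subsequence, which gives asymptotic independence.

**(e) Distortion.** Talagrand's inequality (1996) states that $W_2^2(\mu,N(0,I_d))\le2\,\mathrm{KL}(\mu\|N(0,I_d))$, where $W_2$ is the quadratic Wasserstein distance. Let $Y$ be standard normal. Since the mean minimizes squared distance and $\phi$ is 1-Lipschitz,

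$$F_0\le E\|E^S\phi(X_0)-E\phi(Y)\|^2\le2K(X_0).$$

By (a), the steps $v_j=X_j-X_{j+1}$ satisfy $|v_j|^2\le1/15$, so $\psi(|v_j|^2)\ge0.98|v_j|^2$. Lemma 1, with the current iterate as competitor, gives $E|v_j|^2\le\frac54\eta(F_j-F_{j+1})$. Summation by parts yields

$$\sum_{j<t}(j+\eta^{-1})E|v_j|^2\le\tfrac54\Big(F_0+\eta\sum_{j\ge1}F_j\Big)\le8K(X_0).$$

Finally, $\sum_{j<t}(j+\eta^{-1})^{-1}\le\eta+\log(1+\eta t)$. The Cauchy–Schwarz inequality applied to $X_0-X_t=\sum_{j<t}v_j$ gives the second bound in (6). ∎
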